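# Matching an Informed Experimenter at a Quadratic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who already knows a system can pick the few experiments that confirm a conclusion about it. We ask how many experiments are needed by one who does not. For every convex model class and every estimation goal, we show that $\tilde O(n^2)$ adaptive experiments match, on each instance, the accuracy that the best informed design of size $n$ can certify. The match is exact for real-valued and discrete goals, and within a factor of four otherwise. The number of actions enters logarithmically, the dimension of the model does not enter, and neither submodularity nor restarts are needed. We require only that the informed conclusion stay valid when the model class is dilated by a factor of three. Both this factor and the exponent two are optimal. In the Bayesian setting, a rule that uses one posterior sample per experiment has a guarantee of the same kind under every prior.

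## 1 Introduction

In design of experiments (DOE), confirming an answer is often much easier than finding it. A chemist who knows an energy landscape can establish the height of a reaction barrier by measuring along one path and across one dividing surface. A materials scientist who knows where a phase boundary lies can confirm it with a few samples on either side. In practice neither has this knowledge, and the useful experiments are hidden among a vast number of others.

Kandasamy et al. [1] proposed a general response to this difficulty. Their method, Myopic Posterior Sampling (MPS), draws a system from the posterior and acts as an informed experimenter would on that system. They asked when such a rule can compete, on a single trajectory and without observing its penalty, with the best policy that knows the truth. Their comparison assumes adaptive submodularity. After $m$ experiments it has an error term of order $\sqrt{|\mathcal X|\Psi_m/m}$, where $|\mathcal X|$ is the number of actions and $\Psi_m$ is the maximum information gain. This term is useful only once the budget is large enough to try every action, whereas their applications have up to 27,000 actions.

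We give a comparison that applies far below that budget. The informed experimenter is asked to *certify* its conclusion, that is, to rule out alternatives in a threefold dilation of the model class. The price of not knowing the system is then essentially the number of distinct experiments in the informed design. Our contributions are:

1. We introduce Design Posterior Sampling (DPS). Under every prior, its expected penalty is at most twice the certified penalty of the best informed design of size $n$, plus $\tilde O(n^2/m)$ at bounded signal-to-noise ratio (Theorem 1).
2. We give a prior-free procedure that competes with the informed design on every instance, with high probability, using $\tilde O(n^2)$ experiments. If the informed design has $s$ distinct points, $\tilde O(ns)$ experiments suffice (Theorem 2).
3. We show that the budget $ns$, the dilation factor 3 and the penalty factor 2 are all optimal (Theorem 3). With any smaller dilation, a constant number of informed experiments can be worth $\Omega(|\mathcal X|)$ uninformed ones.
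4. For bandit problems, we replace the worst-case decision-estimation coefficient in the usual regret bound by its prior average over a dilated class (Theorem 4).

**Related work:** Designs tailored to the true parameter, and sequential rules that imitate them, go back to Chernoff [2, 3]. Such rules are optimal as the error probability tends to zero [4]. General finite-sample versions pay for the number of actions [5] or for a separate exploration coefficient [6]. Sharper results exist for particular problems, such as convex regression [7]. Our certified penalty is the modulus of continuity of Donoho and Liu [8], in the local form used by Cai and Low [9].

The decision-estimation coefficient [10] gives general minimax guarantees. The version closest to our work is that of Chen and Rakhlin [11], which also groups models into convex cells and pays for the logarithm of their number. That coefficient is a supremum over all reference models in the convex hull. Our bounds involve only the difficulty of the true instance. The analysis of DPS uses the information accounting of Russo and Van Roy [12], with a quantised learning target as in [13]. Cheng et al. [14] study a related sampling rule for set-valued goals and prove its consistency.

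The quadratic law has Boolean predecessors. Decision tree depth is at most the square of certificate size [15], and a similar law holds in communication complexity [16]. The elimination argument behind Theorem 2 follows the idea of [16]. Related results cover exact learning [17] and average-case certificates on the uniform cube [18], including fractional certificates [19, 20]. These works concern noiseless queries, and they rely on a product structure or pay for the size of the class. Our new ingredient is a way to splice two certificates in an arbitrary convex class.

## 2 Set up and Method

Let $\mathcal X$ be a finite set of actions. The system is an unknown response function $f_\star:\mathcal X\to\mathbb R^k$. An experiment at $x$ returns $Y_x=f_\star(x)+\xi$. The noise $\xi$ is drawn afresh from a law that may depend on $(f_\star,x)$, and satisfies $\mathbb E e^{\langle u,\xi\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u\in\mathbb R^k$. We know a compact convex class $\mathcal F$ containing $f_\star$, whose members satisfy $|f(x)|\le B$. Its *dilation* is
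$$\mathcal F^+=\{f+f'-f'':\ f,f',f''\in\mathcal F\}.$$
If $\mathcal F$ is a ball in some norm, $\mathcal F^+$ is the concentric ball of three times the radius.

A *goal* is any map $\tau$ from $\mathcal F^+$ to a compact metric space $(\mathcal T,d)$ of diameter at most 1. It need not be linear or continuous. After collecting data $D_m=\{(X_t,Y_{X_t})\}_{t\le m}$, we report an estimate $\hat\tau$ and incur the unobserved penalty $d(\tau(f_\star),\hat\tau)$. All maps are taken to be measurable.

A *design* of size $n$ is a vector $w\in\mathbb R_+^{\mathcal X}$ with total weight $n$. Write $\|g\|_w^2=\sum_x w(x)|g(x)|^2$. The *certified penalty* of $w$ at $f$ is
$$\omega(f,w)=\sup\big\{d(\tau(f),\tau(g)):\ g\in\mathcal F^+,\ \|g-f\|_w\le\sigma\big\}. \tag{1}$$
This is the largest disagreement with an alternative that the design cannot reliably tell from $f$.

An *oracle* of size $n$ assigns a design $w_f$ of size $n$ to each $f\in\mathcal F$. We write $\omega(f)=\omega(f,w_f)$. It is an *$s$-point oracle* if each $w_f$ has the form $\frac ns\sum_{j=1}^s e_{x_j}$, with repetitions allowed. An ordinary list of $n$ experiments has this form with $s=n$. Equal weights lose little: by rounding up, any design of size $n$ supported on $s$ actions is dominated by a $2s$-point design of size $2n$.

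**Example 1.** In the framework of [1], take the penalty of a data sequence to be (1), with $w$ counting its actions. The globally optimal $n$-step policy that knows $f_\star$ is then the best $n$-point oracle. This penalty is monotone, but it need not be submodular.

**Notation:** $e_x$ is the indicator of action $x$, and $\langle\cdot,\cdot\rangle_w$ is the inner product of $\|\cdot\|_w$. Logarithms are natural. The notation $\tilde O$ treats $k$ as fixed and hides logarithms of $|\mathcal X|$, $n$, $B/\sigma$ and the inverse failure probability.

### Design of Experiments via Sampled Designs

Suppose that $f_\star$ is drawn from a prior on $\mathcal F$ and that the likelihood is known. DPS plans a whole design for a sampled system, performs one random experiment from that design, and discards the rest.

> **Algorithm 1 (DPS).** For $t=1,2,\dots$:
> 1. Draw $f$ from the posterior given $D_{t-1}$.
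> 2. Draw $X_t$ from the distribution $w_f/n$.
> 3. Conduct the experiment at $X_t$ and add the result to the data.
>
> At any time, report the Bayes estimate of $\tau(f_\star)$.

**Computational considerations:** Each step needs one posterior sample and one call to a planner for a known system. The planner may be greedy, look a few steps ahead, or be globally optimal. The guarantee is relative to whichever planner is used.

**Specification of the class:** For a prior with unbounded support, such as a Gaussian process, let $\mathcal F$ be a compact convex set of prior mass $1-\delta$ and condition on it. This adds at most $\delta$ to the expected penalty. If the model is a linear space containing $\mathcal F$, then $\mathcal F^+$ lies inside the model, so certification asks for no more than validity in the model.

## 3 Examples

### 3.1 Active Learning and Posterior Estimation

**Problem:** Let $\mathcal F$ be a ball in a linear model, a Hölder space or a reproducing kernel Hilbert space. The goal may be a parameter, a level set, or the density proportional to $e^{f_\star}$ with total variation as the metric. In the last two cases, an informed experimenter concentrates on a small region that depends on $f_\star$. Our bounds include the cost of finding that region.

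### 3.2 Combined Objectives

**Problem:** Each experiment measures $k$ properties, and there are several goals $\tau_i$ with metrics $d_i$. Take $\tau=(\tau_i)_i$ and $d=\sum_i\alpha_id_i$, with positive weights summing to one. The sum of the individual designs has certified penalty at most $\sum_i\alpha_i\omega_i(f)$. A shared design may be much smaller, and our results compete with it as well.

### 3.3 Barrier Heights

**Problem:** The actions are the edges of a very large connected network with two terminals, and $\mathcal F=[0,1]^{\mathcal X}$. The goal is the barrier height $\tau(f)=\min_P\max_{x\in P}f(x)$, clipped to $[0,1]$, where $P$ ranges over paths joining the terminals.

There is a path on which $f\le\tau(f)$ and a cut on which $f\ge\tau(f)$. Suppose that at $f_\star$ they can be chosen with at most $s$ edges in total. For $\varepsilon\le\min(\sigma,1/2)$, putting weight $\sigma^2/\varepsilon^2$ on each of these edges gives $\omega(f_\star)\le\varepsilon$. Theorem 2 then finds the height to within $\varepsilon$, with probability $1-\delta$, using
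$$O\Big(\frac{s\sigma^2}{\varepsilon^2}\Big(s\log\frac{s|\mathcal X|}{\varepsilon}+\log\frac1\delta\Big)\Big)$$
experiments. This is polynomial in $s$ even if the network is exponentially large.

## 4 Theoretical Analysis

We first explain why the informed experimenter must be restricted. Left unrestricted, it can write the answer into its choice of action.

**Proposition 1.** *For every $m$, there is a problem with two actions and a fixed estimator under which an informed policy always has penalty zero. In the same problem, every uninformed procedure has expected penalty at least $1/4$ after $m$ experiments.*

*Proof.* Let $i$ be uniform on $\mathcal X=\{0,1\}$, let $f_\star\equiv i/\sqrt m$, and use standard Gaussian noise. The goal is $i$, and the estimator reports the last action. The informed policy plays $i$. For an uninformed procedure, the two laws of the data are within total variation $1/2$ by Lemma 1. ∎

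The same construction shows that the regret bound stated in [1] needs a further assumption linking the penalty to the observations. If the outcomes do not depend on $i$ at all, the information gain is zero while the cumulative regret is $m/2$. We do not use that bound.

Certification removes such signalling. Any experimenter who makes confidence statements valid on $\mathcal F^+$ is subject to (1).

**Proposition 2.** *Let the noise be $\mathcal N(0,\sigma^2I)$ and fix $f\in\mathcal F$. Consider any adaptive procedure, possibly tailored to $f$, that runs $n$ experiments and reports a set $A\subset\mathcal T$. Suppose that $\mathbb P_g(\tau(g)\in A)\ge0.9$ for every $g\in\mathcal F^+$. If $w$ lists its expected action counts under $f$, then $\mathbb E_f[\operatorname{diam}A]\ge0.3\,\omega(f,w)$.*

*Proof.* If $\|g-f\|_w\le\sigma$, then $\mathbb P_f$ and $\mathbb P_g$ are within total variation $1/2$ by Lemma 1. So under $f$, the set $A$ contains both $\tau(f)$ and $\tau(g)$ with probability at least $0.9+0.4-1=0.3$. ∎

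Our bounds use two complexity measures. The first is $\Psi_m$, the largest value of $I(f_\star;D_m)$ over all policies. The second is the description length of an $s$-point design together with the responses it predicts:
$$H=s\log|\mathcal X|+sk\log\big(1+4B\sqrt{nk}/\sigma\big). \tag{2}$$
Unlike $\Psi_m$, it does not depend on the richness of the model or on the learner's budget.

**Theorem 1.** *Fix any prior on $\mathcal F$, any goal and any oracle of size $n$. Let $\lambda_t$ be the expected penalty of DPS after $t$ experiments. Then for every $m\ge1$,*
$$\lambda_m\le\frac1m\sum_{t=1}^m\lambda_t\le 2\,\mathbb E[\omega(f_\star)]+16\Big(1+\frac{B^2}{\sigma^2}\Big)\frac{n\Psi_m}{m}.$$
*For an $s$-point oracle, $\Psi_m$ may be replaced by $\min(\Psi_m,H)$.*

The theorem covers both the final and the cumulative penalty. Its first form has no factor $|\mathcal X|$, and through Proposition 2 it applies against fully adaptive informed experimenters. Its second form, with $s=n$, gives an additive term of $\tilde O((1+B^2/\sigma^2)n^2/m)$ against the globally optimal policy of Example 1.

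The proof rests on one construction. Suppose that two posterior samples $f,f'$ certify different answers, and let $\bar f$ be the posterior mean. If each sample resembles $\bar f$ on the other's design, then the splice $f+f'-\bar f$ passes both certificates, which is impossible. So whenever the answer is in doubt, a sampled design is informative about the true certificate. That certificate holds only $H$ nats.

Our main result removes the prior, the additive term and the polynomial dependence on $B/\sigma$.

**Theorem 2.** *Fix any goal, any $s$-point oracle of size $n\ge s$, and $\delta\in(0,1)$. There is a procedure that runs at most*
$$R=\big\lceil50\big(2H+\log(2/\delta)\big)\big\rceil$$
*batches of at most $751n$ experiments each, such that for every $f_\star\in\mathcal F$,*
$$\mathbb P_{f_\star}\big(d(\tau(f_\star),\hat\tau)\le4\,\omega(f_\star)\big)\ge1-\delta.$$
*If $\mathcal T=[0,1]$ with its usual metric, or if $d$ is the discrete metric, the factor 4 can be replaced by 1.*

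Thus one procedure competes on every instance with the design that is best for that instance. It keeps weights on candidate certificates, samples a pair that disagree, and runs the design of one of them. A direct implementation takes time exponential in $H$, so this result concerns the number of experiments only.

The next theorem shows that the main features of these bounds are forced.

**Theorem 3.** *The following hold with $k=B=\sigma=1$ and Gaussian noise.*

*(a) (Budget.) For all $s\ge1$ and $n\ge9s$, there are a class, a prior, a binary goal and an $s$-point oracle of size $n$ with $\omega(f_\star)=0$ almost surely, such that every procedure with at most $ns/144$ experiments has expected penalty at least $1/4$.*

*(b) (Dilation.) For every $\kappa\in[1,3)$ there is an $n$ with the following property. For every $K$, there are a symmetric class $\mathcal F$ on $K+1$ actions, a prior, a discrete goal and a 2-point oracle of size $n$ whose certified penalty, computed over $\kappa\mathcal F$ in place of $3\mathcal F$, is almost surely zero. Yet every procedure with $m$ experiments has expected penalty at least $1-1/K-\sqrt{m/(4K)}$.*

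*(c) (Penalty factor.) For every $K$, there is a problem on $K$ actions with a 1-point oracle of size 100 and $\omega(f_\star)\le1/2$ almost surely. Yet every procedure with $m$ experiments has expected penalty at least $1-3/K-\sqrt{m/(4K)}$.*

By (a), the budget in Theorem 2 is optimal up to logarithms. By (b), the dependence on $|\mathcal X|$ drops from linear to at most logarithmic exactly at dilation 3. Taking $m=\lceil\sqrt K\rceil$ and $K\to\infty$ in (c) shows that no procedure improves the factor 2 in Theorem 1.

Finally, the splice also applies to bandit optimisation, where many different actions may be acceptable. Let $k=1$, $c>1$ and $\gamma>0$. Let $f\mapsto p_f$ be an oracle of size 1, write $g(p)=\sum_xp(x)g(x)$, and define
$$\mathrm{dec}(f)=\sup_{g\in\mathcal F+c(\mathcal F-\mathcal F)}\Big\{\max_xg(x)-g(p_f)-\gamma\|g-f\|_{p_f}^2\Big\}.$$
For the best choice of $p_f$, this is the square-loss decision-estimation coefficient [10] of the dilated class at the reference model $f$.

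**Theorem 4.** *Under every prior on $\mathcal F$, DPS with the oracle $p_f$ satisfies*
$$\mathbb E\sum_{t=1}^m\Big(\max_xf_\star(x)-f_\star(X_t)\Big)\le\frac{c}{c-1}\,m\,\mathbb E[\mathrm{dec}(f_\star)]+\frac{2c^2}{c-1}\,\gamma(\sigma^2+B^2)\Psi_m.$$

## 5 Conclusion

In any convex model, an answer that can be certified over the threefold dilation with $n$ well-chosen experiments can be found with $\tilde O(n^2)$ experiments. This gives posterior sampling a guarantee against a globally optimal informed design at budgets far below the number of actions.

The comparison has one asymmetry: the learner finds an accurate answer, but need not find a certificate for it. We also leave three questions open. Are the logarithms in (2) necessary? Can the guarantee of Theorem 2 be obtained with the computational simplicity of DPS? And can the dilation be avoided for correlated Gaussian priors?

## A Some Ancillary Material

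The three lemmas here are standard. The first combines the divergence decomposition [21, Lemma 15.1] with Pinsker's inequality.

**Lemma 1.** *Let the noise be $\mathcal N(0,\sigma^2I)$. Let $\mathbb P_f,\mathbb P_g$ be the laws of a run of an adaptive procedure with boundedly many experiments, and let $w$ list its expected action counts under $f$. Then $\mathrm{KL}(\mathbb P_f\|\mathbb P_g)=\|f-g\|_w^2/(2\sigma^2)$. For any two laws, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.*

**Lemma 2.** *Let $f$ be a random element of $\mathcal F$, let $Z$ be a function of $f$, and let $Y_x$ be an outcome at $x$ under $f$. Then*
$$\mathbb E\big|\mathbb E[f(x)\mid Z]-\mathbb Ef(x)\big|^2\le2(\sigma^2+B^2)\,I(Z;Y_x).$$

*Proof.* Put $v=\sigma^2+B^2$. By the noise assumption and Hoeffding's lemma, $\mathbb Ee^{\langle u,Y_x-\mathbb Ef(x)\rangle}\le e^{v|u|^2/2}$. The Donsker–Varadhan inequality then gives, for every $u$,
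$$\mathrm{KL}\big(\mathbb P(Y_x\mid Z)\,\|\,\mathbb P(Y_x)\big)\ge\big\langle u,\mathbb E[f(x)\mid Z]-\mathbb Ef(x)\big\rangle-v|u|^2/2.$$
Maximise over $u$ and average over $Z$. ∎

**Lemma 3.** *Let $f_\star=f_0+e_i$, where $f_0$ is fixed and $i$ is uniform on $K$ actions, and let the noise be standard Gaussian. If a procedure runs $m$ experiments and reports a set $A$ of at most $b$ actions, then $\mathbb P(i\in A)\le b/K+\sqrt{m/(4K)}$.*

*Proof.* Let $w$ list the expected counts under $f_0$. By Lemma 1,
$$\mathbb P_{f_0+e_i}(i\in A)\le\mathbb P_{f_0}(i\in A)+\sqrt{w(i)/4}.$$
Average over $i$ and apply Jensen's inequality. ∎

## B Proofs

### B.1 Notation and Set up

We write $\mathbb E_t$ and $I_t$ for expectation and mutual information under the posterior given $D_t$. Call a map $\zeta$ on $\mathcal F$ a *summary* if
$$\zeta(f)=\zeta(f')\quad\Longrightarrow\quad w_f=w_{f'}\ \text{ and }\ \|f-f'\|_{w_f}\le\sigma/2. \tag{3}$$
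The identity map is always a summary.

**Lemma 4.** *An $s$-point oracle has a summary that takes at most $e^H$ values.*

*Proof.* Split $[-B,B]$ into at most $1+4B\sqrt{nk}/\sigma$ intervals of length at most $\sigma/(2\sqrt{nk})$. Let $\zeta(f)$ record $w_f$, together with the interval containing each coordinate of $f(x)$ for each $x$ in the support of $w_f$. There are at most $|\mathcal X|^s$ designs and at most $sk$ recorded coordinates, which gives the count. If $\zeta(f)=\zeta(f')$, then $|f(x)-f'(x)|^2\le\sigma^2/(4n)$ on the support, and (3) follows. ∎

### B.2 Proof of Theorem 1

Fix a summary $\zeta$. The first step bounds the disagreement between two independent samples.

**Lemma 5 (Splicing).** *Let $f,f'$ be independent draws from any distribution on $\mathcal F$, and put $Z=\zeta(f)$. Let $\bar f=\mathbb Ef$, $\mu_z=\mathbb E[f\mid Z=z]$ and $\bar w=\mathbb Ew_f$. Then*
$$\mathbb E\,d(\tau(f),\tau(f'))\le2\,\mathbb E\,\omega(f)+\frac8{\sigma^2}\,\mathbb E\|\mu_Z-\bar f\|_{\bar w}^2.$$

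*Proof.* Put $Z'=\zeta(f')$ and
$$g=\mu_Z+\mu_{Z'}-\bar f.$$
All three terms lie in $\mathcal F$ by convexity, so $g\in\mathcal F^+$. By (3) and Jensen's inequality, $\|\mu_Z-f\|_{w_f}\le\sigma/2$ almost surely, and likewise for $f'$. Hence
$$\|g-f\|_{w_f}\le\frac\sigma2+\|\mu_{Z'}-\bar f\|_{w_f},\qquad \|g-f'\|_{w_{f'}}\le\frac\sigma2+\|\mu_Z-\bar f\|_{w_{f'}}.$$
If both norms on the right are at most $\sigma/2$, then $g$ is admissible in (1) for both $f$ and $f'$. The triangle inequality through $\tau(g)$ gives $d(\tau(f),\tau(f'))\le\omega(f)+\omega(f')$. Otherwise we use $d\le1$. In either case,
$$d(\tau(f),\tau(f'))\le\omega(f)+\omega(f')+\frac4{\sigma^2}\Big(\|\mu_{Z'}-\bar f\|_{w_f}^2+\|\mu_Z-\bar f\|_{w_{f'}}^2\Big).$$
The squared norm is linear in the design, and $f$ is independent of $f'$. So each squared norm has expectation $\mathbb E\|\mu_Z-\bar f\|_{\bar w}^2$. ∎

*Proof of Theorem 1.* Put $Z_\star=\zeta(f_\star)$ and apply Lemma 5 to the posterior given $D_t$. Given $D_t$, the action $X_{t+1}$ has law $\bar w/n$ and is independent of $f_\star$. By Lemma 2,
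$$\mathbb E_t\|\mu_Z-\bar f\|_{\bar w}^2\le2(\sigma^2+B^2)\sum_x\bar w(x)I_t(Z_\star;Y_x)=2n(\sigma^2+B^2)\,I_t\big(Z_\star;(X_{t+1},Y_{X_{t+1}})\big).$$
The Bayes estimate is at least as good as reporting $\tau(f')$ for a fresh posterior sample $f'$. Averaging over $D_t$, we obtain
$$\lambda_t\le2\,\mathbb E\,\omega(f_\star)+16n\Big(1+\frac{B^2}{\sigma^2}\Big)I\big(Z_\star;(X_{t+1},Y_{X_{t+1}})\mid D_t\big).$$
Sum over $t=0,\dots,m-1$. By the chain rule, the information terms add up to $I(Z_\star;D_m)$. This is at most $\Psi_m$ for every summary, and at most $H$ for the summary of Lemma 4. Finally, $\lambda_t$ is nonincreasing in $t$, because it is a Bayes risk given growing data. This yields both inequalities. ∎

### B.3 Proof of Theorem 2

Use the summary of Lemma 4 and call its level sets *cells*. For a cell $z$, let $w_z$ be its design and $C_z\subset\mathcal F$ its closed convex hull. Define
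$$G_z=\Big\{g\in\mathcal F^+:\ \min_{h\in C_z}\|g-h\|_{w_z}\le\sigma/2\Big\},\qquad r_z(a)=\sup_{g\in G_z}d(a,\tau(g)).$$
By (3), $C_z$ has diameter at most $\sigma/2$ in $\|\cdot\|_{w_z}$. So every $f$ in the cell $z$ satisfies
$$f\in G_z\quad\text{and}\quad r_z(\tau(f))\le\omega(f). \tag{4}$$

Say that cells $u,z$ *conflict* if $G_u\cap G_z=\emptyset$. The next lemma shows that, whatever the truth, the design of one of two conflicting cells refutes the other. Like the tests of [22], the refutation comes from a separating hyperplane.

**Lemma 6.** *If $u$ and $z$ conflict, there are affine functions*
$$L_{uz}(f)=\langle\phi,f\rangle_{w_u}-\alpha,\qquad L_{zu}(f)=\langle\psi,f\rangle_{w_z}-\beta,$$
*with $\|\phi\|_{w_u}\le1$ and $\|\psi\|_{w_z}\le1$, such that $L_{uz}\le0$ on $C_z$, $L_{zu}\le0$ on $C_u$, and $L_{uz}+L_{zu}>\sigma/2$ on all of $\mathcal F$.*

*Proof.* In the Hilbert space $L^2(w_u)\oplus L^2(w_z)$, consider the compact convex set
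$$\mathcal K=\{(f-h_z,\ f-h_u):\ f\in\mathcal F,\ h_u\in C_u,\ h_z\in C_z\}.$$
If one of its points had norm at most $\sigma/2$, the splice $h_u+h_z-f$ would lie in both $G_u$ and $G_z$. So the point of $\mathcal K$ nearest the origin has norm greater than $\sigma/2$. Let $(\phi,\psi)$ be that point, scaled to unit norm. Then for all $f,h_u,h_z$ as above,
$$\langle\phi,f-h_z\rangle_{w_u}+\langle\psi,f-h_u\rangle_{w_z}>\sigma/2.$$
Take $\alpha=\max_{h\in C_z}\langle\phi,h\rangle_{w_u}$ and $\beta=\max_{h\in C_u}\langle\psi,h\rangle_{w_z}$. ∎

Fix these functions for each conflicting pair. A *batch at $u$* repeats each of the $s$ listed points of $w_u$ exactly $\lceil750n/s\rceil$ times, using at most $751n$ experiments. Let $\bar Y(x)$ be the batch average at $x$. The batch *strikes* every cell $z$ that conflicts with $u$ and has $L_{uz}(\bar Y)>\sigma/8$. Let $\pi(u,z)$ be the probability of this under $f_\star$, and let $z_\star$ be the cell of $f_\star$.

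Each action $x$ is run at least $750\,w_u(x)$ times. So $L_{uz}(\bar Y)-L_{uz}(f_\star)$ is sub-Gaussian with variance proxy at most $\sigma^2/750$. Each of its tails at $\sigma/8$ has probability at most $e^{-750/128}<1/320$. By Lemma 6, $L_{uz_\star}(f_\star)\le0$ whenever $u$ conflicts with $z_\star$. Also, for each conflicting pair, one of $L_{uz}(f_\star)$ and $L_{zu}(f_\star)$ exceeds $\sigma/4$. Therefore
$$\pi(u,z_\star)\le\frac1{320}\ \text{ for all }u,\qquad \pi(u,z)+\pi(z,u)\ge\frac{319}{320}\ \text{ if }u,z\text{ conflict}. \tag{5}$$

Call an ordered pair of cells $(u,z)$ a *dispute* if there are $a,b\in\mathcal T$ with $d(a,b)>2r_u(a)+2r_z(b)$. The set $\mathcal E$ of disputes is symmetric.

**Lemma 7.** *For any disputes $(z_1,z_2)$ and $(z_3,z_4)$, some cell of the first conflicts with some cell of the second.*

*Proof.* Let $a_1,\dots,a_4$ witness the two disputes. Put $r_i=r_{z_i}(a_i)$ and $S=r_1+r_2+r_3+r_4$. If $z_i$ and $z_j$ do not conflict, a point of $G_{z_i}\cap G_{z_j}$ shows that $d(a_i,a_j)\le r_i+r_j$.

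Suppose that none of the four cross pairs conflicts. Averaging the triangle inequalities through $a_3$ and $a_4$ gives $d(a_1,a_2)\le S$. Similarly, $d(a_3,a_4)\le S$. But by the definition of a dispute, these two distances sum to more than $2S$. ∎

> **Algorithm 2.** Start with strike counts $M_z=0$ for all cells. If $\mathcal E\ne\emptyset$, repeat $R$ times:
> 1. Draw $(u,u')\in\mathcal E$ with probability proportional to $2^{-M_u-M_{u'}}$.
> 2. Run a batch at $u$, and add one to $M_z$ for each cell $z$ that it strikes.
>
> A cell *survives* if $M_z\le R/50$. Choose $(\hat z,\hat\tau)$ to minimise $r_z(a)$ over surviving cells $z$ and $a\in\mathcal T$, and report $\hat\tau$. If no cell survives, report any point.

The minimum is attained because each $r_z$ is 1-Lipschitz and $\mathcal T$ is compact.

*Proof of Theorem 2.* We first show that the true cell is likely to survive. By (5),
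$$\mathbb Ee^{2M_{z_\star}}\le\Big(1+\frac{e^2-1}{320}\Big)^R\le e^{R/50}.$$
Markov's inequality gives $\mathbb P(M_{z_\star}>R/50)\le e^{-R/50}$.

We next show that no dispute is likely to survive, and may assume $\mathcal E\ne\emptyset$. Let
$$\Phi=\sum_{(u,z)\in\mathcal E}2^{-M_u-M_z},$$
which is initially at most $e^{2H}$. Condition on the state before a batch. Let $q$ be the law of the first cell of the sampled dispute. By symmetry, it is also the law of the second cell.

Draw two disputes independently. Each of their four cross pairs has law $q\otimes q$, and at least one conflicts by Lemma 7. So a pair drawn from $q\otimes q$ conflicts with probability at least $1/4$. If $S$ is the set of cells struck by the batch, then (5) gives
$$\mathbb E\,q(S)=\frac12\sum_{u,z}q(u)q(z)\big(\pi(u,z)+\pi(z,u)\big)\ge\frac18\cdot\frac{319}{320}\ge\frac1{10}.$$
Every dispute whose first cell is in $S$ loses at least half its weight. So the new potential is at most $\Phi\,(1-q(S)/2)$, and its conditional expectation is at most $e^{-1/20}\Phi$.

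After $R$ batches, $\mathbb E\Phi\le e^{2H-R/20}$. A dispute between survivors would force $\Phi\ge4^{-R/50}$. This has probability at most
$$e^{2H-R/20}\,4^{R/50}\le e^{2H-R/50}.$$

The two failure probabilities sum to at most $2e^{2H-R/50}\le\delta$. Outside these events, $z_\star$ survives and $(\hat z,z_\star)$ is not a dispute. By the minimality of $r_{\hat z}(\hat\tau)$ and by (4),
$$d(\hat\tau,\tau(f_\star))\le2r_{\hat z}(\hat\tau)+2r_{z_\star}(\tau(f_\star))\le4r_{z_\star}(\tau(f_\star))\le4\,\omega(f_\star).$$

For the discrete metric, both $d$ and $\omega$ take values in $\{0,1\}$, so $d\le4\omega$ implies $d\le\omega$.

For $\mathcal T=[0,1]$, let $J_z$ be the smallest closed interval containing $\tau(G_z)$. Redefine a dispute to be a pair of cells with disjoint intervals. Such cells conflict. Lemma 7 still holds: given two disputes, the interval with the smallest right endpoint among the four is disjoint from the right-hand interval of the other dispute. The probability bounds used only Lemma 7 and the symmetry of $\mathcal E$, so they are unchanged.

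On the good event, the surviving intervals intersect pairwise, and hence share a point. Report that point. It lies in $J_{z_\star}$, so by (4) it is within $\omega(f_\star)$ of $\tau(f_\star)$. ∎

### B.4 Proof of Theorem 3

In each part we specify the oracle on the support of the prior. Elsewhere it may be arbitrary.

**Part (a).** Let $\mathcal X=\{1,\dots,s\}^2$, $\mathcal F=[-1,1]^{\mathcal X}$ and $\Delta=3\sqrt{s/n}\le1$. The goal is
$$\tau(g)=\mathbf 1\Big\{\min_i\max_jg(i,j)>\Delta/2\Big\}.$$
To draw $f_\star$, choose an independent uniform position $j_i$ in each row $i$. Put $\Delta$ at these positions and 0 elsewhere. Then, with probability $1/2$, set one uniformly chosen row to zero.

The oracle puts weight $n/s$ on each entry of the zero row if there is one, and on each $(i,j_i)$ otherwise. Any $g$ with $\|g-f_\star\|_{w_{f_\star}}\le1$ is within $\Delta/3$ of $f_\star$ at these $s$ entries. Hence $\omega(f_\star)=0$.

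Fix a procedure with $m\le ns/144$ experiments. Let $P$ be its law when no row is zeroed, and $P_i$ its law when row $i$ is zeroed. Let $N_i$ count its experiments in row $i$, and put $\ell=n/36$.

Consider the run halted just before $N_i$ would exceed $\ell$. Under $P_i$, this run does not depend on $j_i$, so its expected number of experiments at $(i,j_i)$ is at most $\ell/s$. Apply Lemma 1 given all the positions, and use the convexity of KL. The two laws of the halted run have divergence at most $\Delta^2\ell/(2s)=1/8$, and so are within total variation $1/4$. The event $\{\hat\tau=1,\ N_i\le\ell\}$ is determined by the halted run. Therefore
$$P_i(\hat\tau=1)\ge P(\hat\tau=1)-P(N_i>\ell)-\tfrac14.$$
Since $\sum_iN_i\le m$, the average of $P(N_i>\ell)$ over $i$ is at most $m/(s\ell)\le1/4$. The expected penalty is thus
$$\frac12P(\hat\tau=0)+\frac1{2s}\sum_iP_i(\hat\tau=1)\ge\frac14.$$

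**Part (b).** Let $\mathcal X=\{0,1,\dots,K\}$ and $f_i=e_0+e_i$ for $1\le i\le K$. Let $\mathcal F$ be the convex hull of the $\pm f_i$, and let the prior be uniform on the $f_i$. Every $g\in\kappa\mathcal F$ satisfies
$$g(0)=\sum_{l\ge1}g(l),\qquad \sum_{l\ge1}|g(l)|\le\kappa.$$
Choose $n$ so that $\eta=\sqrt{2/n}$ satisfies $3-5\eta>\kappa$. The oracle uses $w_i=\frac n2(e_0+e_i)$ at $f_i$.

The sets $U_i=\{g\in\kappa\mathcal F:\|g-f_i\|_{w_i}\le1\}$ are pairwise disjoint. Indeed, if $g\in U_i\cap U_j$ with $i\ne j$, then $g(0)$, $g(i)$ and $g(j)$ are all within $\eta$ of 1, and so
$$\sum_{l\ge1}|g(l)|\ge2\big(g(i)+g(j)\big)-g(0)\ge3-5\eta>\kappa.$$
Define $\tau=i$ on $U_i$ and $\tau=0$ elsewhere, with the discrete metric. The certified penalty over $\kappa\mathcal F$ is zero at each $f_i$. Lemma 3 with $b=1$ gives the lower bound.

**Part (c).** Let $\mathcal F$ be the unit $\ell_1$ ball in $\mathbb R^K$, and let the prior be uniform on the $e_i$. Put $\tau(g)=\{i:g(i)\ge0.9\}$. For $g\in3\mathcal F$, this set has at most three elements.

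Let $\mathcal T$ consist of all sets of at most three actions. Put distinct sets at distance $1/2$ if they intersect, and at distance 1 otherwise. This is a metric, since all nonzero distances lie in $[1/2,1]$.

At $e_i$, the design $100\,e_i$ forces $i\in\tau(g)$ for every $g$ admissible in (1). So $\omega(e_i)\le1/2$. A procedure has penalty 1 unless $i\in\hat\tau$, and Lemma 3 with $b=3$ completes the proof. ∎

### B.5 Proof of Theorem 4

Condition on $D_t$. Let $f,f'$ be independent posterior samples, and put $\bar f=\mathbb E_tf$ and $\bar p=\mathbb E_tp_f$. Define
$$u=\bar f(\bar p),\qquad v=\mathbb E_t[f(p_f)],\qquad V=\mathbb E_t\|f-\bar f\|_{\bar p}^2.$$
The conditional expected reward of DPS at the next step is $u$.

The splice $g=f'+c(f-\bar f)$ lies in $\mathcal F+c(\mathcal F-\mathcal F)$. Since $\max_xg(x)\ge g(p_f)$, the definition of $\mathrm{dec}(f')$ gives
$$g(p_f)-g(p_{f'})\le\mathrm{dec}(f')+\gamma c^2\|f-\bar f\|_{p_{f'}}^2.$$
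By independence, $\mathbb E_tg(p_f)=u+c(v-u)$ and $\mathbb E_tg(p_{f'})=v$. Hence
$$(c-1)(v-u)\le\mathbb E_t\mathrm{dec}(f)+\gamma c^2V.$$
Taking $g=f$ in the definition of $\mathrm{dec}(f)$ gives $\mathbb E_t\max_xf(x)-v\le\mathbb E_t\mathrm{dec}(f)$. Combining the two bounds,
$$\mathbb E_t\max_xf(x)-u\le\frac c{c-1}\mathbb E_t\mathrm{dec}(f)+\frac{\gamma c^2}{c-1}V.$$
Lemma 2 with $Z=f$ gives $V\le2(\sigma^2+B^2)I_t(f_\star;(X_{t+1},Y_{X_{t+1}}))$. Average over $D_t$, sum over $t=0,\dots,m-1$, and apply the chain rule. ∎
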